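\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\lbd}{\bm{\lambda}}
\newcommand{\Lbd}{\bm{\Lambda}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Robs}{R_{\mathrm{obs}}}
\newcommand{\Rdeg}{R_{\mathrm{deg}}}
\DeclareMathOperator{\rk}{rk}

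\begin{document}
\begin{frontmatter}

\title{Sparse random couplings of 3D marginals:
recoverable rank and the threshold for defective cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the uniqueness of a low-rank probability mass function observed through $T$ randomly chosen 3D marginals.
Flores, Usevich and Brie bounded the recoverable rank by a parameter count, and found experimentally that random couplings can be \emph{defective}, that is, miss this bound.
We study this phenomenon for any fixed alphabet size $I\ge2$, as the number $M$ of variables grows and $T$ ranges from just above the connectivity threshold $\frac13M\ln M$ to $O(M^{5/4})$.
With high probability, the maximal recoverable rank equals the smaller of the parameter count and $1+(I^2-1)\delta$, where $\delta$ is the least number of marginals containing a variable.
This holds except for a vanishing fraction of the values of $T$, for which the rank is determined within one.
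Outside these values, defective cases have a sharp threshold at $T=c_IM\ln M$, with $c_I$ explicit.
Below it, the coupling loses a constant fraction of the bound, and the model is identifiable at its maximal recoverable rank.
Above it, the bound is attained exactly, no coupling of the same size does better, and the model is identifiable at one rank less.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Tensor decompositions owe much of their use in statistics to their uniqueness.
Under mild assumptions, the Canonical Polyadic (CP) decomposition of a tensor determines its rank-one terms \cite{kruskal}.
When the tensor is a probability mass function (PMF), these terms are the classes of a latent class model.
The largest rank at which uniqueness holds is thus the largest number of classes that can be learned.

A PMF in many variables is too large to be estimated directly.
Kargas, Sidiropoulos and Fu \cite{kargas} proposed to factorize all its 3D marginals jointly.
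In the PCTF3D method of Flores, Usevich and Brie \cite{part1}, only a subset of the marginals is kept.
This subset is called a \emph{coupling}, and one of the main strategies is to draw it at random.

The uniqueness of this model is analyzed in \cite{part2}.
That paper gives a necessary condition on the rank for all couplings, and a sufficient condition for Cartesian ones.
For random couplings, its evidence is numerical.
The necessary condition is often tight, but some couplings are \emph{defective} and fall short of it.
Two kinds of defective couplings are explained there, both caused by variables that occur in a single marginal.
The authors leave open which other kinds appear when there are more variables.

The purpose of this paper is to find how far the guarantees for sparse random couplings can be pushed, when the alphabet is fixed and the number of variables grows.
Section~\ref{sec:back} recalls the model and related work.
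Section~\ref{sec:key} states the results, with their exact range of validity.
Section~\ref{sec:jac} gives three algebraic lemmas on the Jacobian.
They are used in Section~\ref{sec:bulk} to show that most factors are recoverable almost as soon as the parameter count allows it.
The remaining factors and identifiability are treated in Section~\ref{sec:proof}.

\subsection*{Notations}
Variables are denoted by $x,y,z\in\{1,\dots,M\}$, and each takes $I\ge2$ values. We put
\[
q=I-1,\qquad a=q^2+2q=I^2-1,\qquad b=q^3+3q^2 .
\]
The entrywise product of vectors is written $*$ and the Euclidean inner product $\langle\cdot,\cdot\rangle$.
The function $\varphi(\alpha)=1-\alpha+\alpha\ln\alpha$ decreases from $1$ to $0$ on $[0,1]$.
In asymptotic statements, $I$ is fixed and $M\to\infty$.
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

\section{Background: the coupled CP model}\label{sec:back}

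\subsection{Definition of the model}
Consider a PMF $\sum_{r=1}^R\lambda_r\,\mathbf a_r^{(1)}\otimes\dots\otimes\mathbf a_r^{(M)}$, where $\lbd\in\RR^R$ and all $\mathbf a_r^{(x)}\in\RR^I$ are probability vectors.
A coupling $\cT$ is a set of $T$ triplets of variables, whose marginals are observed.
It is \emph{valid} if it is a connected hypergraph on all $M$ variables.
We write $P$ for the number of pairs contained in its triplets, $d_x$ for the number of triplets containing $x$, and $\delta=\min_xd_x$.

\begin{definition}[Recoverability and identifiability]
The model is \emph{recoverable} at rank $R$ if, for almost all parameters, only finitely many parameters give the same observed marginals.
It is \emph{identifiable} if these differ only by a permutation of the classes.
The largest recoverable rank is denoted by $\Rmax$.
\end{definition}

\subsection{Moments and Jacobian}
As in \cite[Section 5]{part2}, we may drop the constraint $\sum_r\lambda_r=1$ and the last entry of each factor.
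Let $\bA_x\in\RR^{R\times q}$ have the truncated $\mathbf a_r^{(x)}$ as its $r$-th row.
Throughout, the entries of $\lbd,\bA_1,\dots,\bA_M$ are taken algebraically independent over $\QQ$.

Attach indeterminates $\xi_{x,1},\dots,\xi_{x,q}$ to each variable.
A \emph{monomial on} a set $F$ of variables is a product $\prod_{x\in F}\xi_{x,i_x}$.
The \emph{monomials of} $\cT$ are those on the empty set, on the $M$ singletons, and on the subsets of the triplets of $\cT$.
Each triplet carries $b$ monomials of degree two or three.

Evaluating a polynomial $f$ at each of the $R$ rows of $[\bA_1\cdots\bA_M]$ gives a vector $\mathbf f\in\RR^R$.
The \emph{moment} of $f$ is $\langle\lbd,\mathbf f\rangle$.
Its differential $df$ is a linear form in the tangent vector $(\dot\lbd,\dot\bA_1,\dots,\dot\bA_M)$.
A \emph{flex} of $\cT$ is a tangent vector on which $dg=0$ for all monomials $g$ of $\cT$.
A flex at rank $R$, padded with zeros, is a flex at every larger rank.

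If $\delta\ge1$, the observed marginals and the moments of the monomials of $\cT$ are linear functions of each other.
The flexes therefore form the kernel of the Jacobian, and the usual criterion reads as follows.

\begin{proposition}[{\cite{breiding}, \cite[Section 4.3]{part2}}]\label{prop:jac}
If $\delta\ge1$, the model is recoverable at rank $R$ if and only if its only flex is zero.
\end{proposition}

The \emph{link} of $x$ is the graph of the pairs $\{y,z\}$ with $\{x,y,z\}\in\cT$.
A \emph{link monomial} of $x$ is a monomial $g$ such that $\xi_{x,1}g$ is a monomial of $\cT$.
There are at most $1+ad_x$ of them, with equality if the link is a matching.
For such a $g$,
\begin{equation}\label{eq:link}
\big(d(\xi_{x,i}g)\big)_{i=1}^q=\dot\bA_x^{\mathsf T}(\lbd*\mathbf g)+\big(\text{terms linear in $\dot\lbd$ and in the $\dot\bA_y$ with $y$ in $g$}\big).
\end{equation}

\begin{lemma}\label{lem:mon}
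Any $R$ distinct monomials have linearly independent vectors $\mathbf g$.
Hence a flex with $\dot\lbd=0$ vanishes at $x$ as soon as it vanishes at all the variables of $R$ link monomials of $x$.
\end{lemma}
\begin{proof}
Distinct monomials are linearly independent functions, so their evaluation matrix is invertible at some $R$ points, and thus at generic ones.
The second claim follows from \eqref{eq:link}.
\end{proof}

\subsection{Uniqueness results}
The necessary condition of \cite[Proposition 6.1]{part2} is
\[
\Rmax\le\Robs:=\left\lfloor\frac{1+Mq+Pq^2+Tq^3}{1+Mq}\right\rfloor ,
\]
and a coupling is called \emph{defective} if $\Rmax<\Robs$.
Since $P\le3T$, every coupling with $T$ triplets satisfies
\begin{equation}\label{eq:nu}
\Robs\le\lceil\nu\rceil,\qquad\text{where}\quad\nu=\frac{bT}{qM}=(I-1)(I+2)\frac TM .
\end{equation}
If $x$ has fewer than $R$ link monomials, then \eqref{eq:link} gives a nonzero flex supported on $x$. Therefore
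\begin{equation}\label{eq:deg}
\Rmax\le\Rdeg:=1+(I^2-1)\delta .
\end{equation}
For $\delta=1$, this is the first defective case of \cite[Section 7.2]{part2}.

The sufficient conditions of \cite{kargas,part2} stack the marginals of a Cartesian coupling into one tensor.
With $T\approx M^3/27$, the bound of \cite{part2} certifies a rank of about $(I-1)^2T/M$.
A sparse random coupling has no large Cartesian part, so another route is needed.
We will prove recoverability, and pass to identifiability with the following result.

\begin{theorem}[{\cite[Theorem 1.5]{mm}}]\label{thm:mm}
Let $X\subset\mathbb P^N$ be an irreducible nondegenerate complex variety of dimension $n$, with nondegenerate Gauss map.
Let $h\ge1$ satisfy $(h+1)n+h\le N$.
If the $(h+1)$-th secant variety of $X$ has dimension $(h+1)n+h$, then $X$ is $h$-identifiable: a general point of the $h$-th secant variety has a unique decomposition into $h$ points of $X$.
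\end{theorem}

\subsection{Random structures in rigidity theory}
The closest earlier results concern the rigidity of random graphs.
For a fixed dimension, the minimum degree is w.h.p.\ the only obstruction \cite{lnpr}.
Peled and Peleg \cite{pp} let the dimension grow and found two regimes for the graph $G(n,p)$.
Below a constant multiple of $\ln n/n$, the largest dimension of rigidity is the minimum degree.
Above it, for $p=o(n^{-1/2})$, it matches the edge count up to a factor $1+o(1)$.
Rigidity methods have also been applied to tensors of fixed rank with randomly observed entries \cite{cmnt,ht}.

Our two regimes are modeled on those of \cite{pp}, but two further difficulties arise.
First, a marginal brings $b$ equations at once, and only some combinations of them may be redundant.
Second, an estimate within a factor $1+o(1)$ cannot tell whether a coupling is defective.
For this, the number of wasted equations must be $o(M)$, out of a total of order at least $M\ln M$.

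\section{Random couplings: key results}\label{sec:key}

Let $\cT$ be uniformly distributed among the couplings with $T$ triplets, and let $D=3T/M$ be its mean degree. We assume that
\begin{equation}\label{eq:range}
D-\ln M\to+\infty\qquad\text{and}\qquad D=O(M^{1/4}).
\end{equation}
The first condition is the one under which $\cT$ is w.h.p.\ valid \cite{poole}.
Conditioning on validity, as in \cite{part1}, therefore changes none of the statements below.
Put
\[
R_0=\left\lceil\nu-\frac{(D\ln M)^2}{M}\right\rceil .
\]
We call $T$ \emph{exceptional} if $R_0\ne\lceil\nu\rceil$, in which case $R_0=\lceil\nu\rceil-1$ for large $M$.
Multiples of $M$ are not exceptional for large $M$.
Since $\nu$ moves in steps of $b/(qM)$, only $O((D\ln M)^2)=o(M)$ out of $M$ consecutive values of $T$ are exceptional.

\begin{theorem}\label{thm:main}
Fix $I\ge2$ and assume \eqref{eq:range}. Then w.h.p.
\[
\min\{\Rdeg,R_0\}\le\Rmax\le\min\{\Rdeg,\Robs\},
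\]
and the model is identifiable at rank $\min\{\Rdeg,R_0-1\}$.
In particular, if $T$ is not exceptional, then w.h.p.
\begin{equation}\label{eq:exact}
\Rmax=\min\{\Rdeg,\Robs\}.
\end{equation}
\end{theorem}

The proof occupies Sections~\ref{sec:jac} to~\ref{sec:proof}.
We first give two consequences, which are proved in Section~\ref{sec:cor}. Define
\[
\alpha_I=\frac{I+2}{3(I+1)},\qquad c_I=\frac1{3\varphi(\alpha_I)} .
\]

\begin{corollary}[Threshold for defective cases]\label{cor:thr}
Fix $I\ge2$ and a constant $c$.
\begin{enumerate}
\item Let $\frac13<c<c_I$ and $T\sim cM\ln M$.
Then w.h.p.\ the coupling is defective, $\Rmax=\Rdeg$, and the model is identifiable at this rank.
Moreover, $\Rmax/\Robs$ tends in probability to $\alpha/\alpha_I<1$, where $\alpha\in(0,1)$ solves $\varphi(\alpha)=1/(3c)$.
\item Let $c>c_I$ and $cM\ln M\le T=O(M^{5/4})$, with $T$ not exceptional.
Then w.h.p.\ the coupling is not defective, $\Rmax=\lceil(I-1)(I+2)T/M\rceil$, and the model is identifiable at rank $\Rmax-1$.
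\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
$I$ & 2 & 3 & 4 & 6 & $\to\infty$\\ \midrule
$c_I$ & 1.708 & 1.525 & 1.428 & 1.326 & $1/(2-\ln3)\approx1.109$\\
\bottomrule
\end{tabular}
\caption{The threshold constant. The corresponding constant for validity is $1/3$.}
\end{table}

In the first regime, $\delta$ is of order $\ln M$.
Almost all couplings are then defective, although they belong to neither of the two cases described in \cite{part2}.
In the second regime, the necessary condition of \cite{part2} cannot be improved.
By \eqref{eq:nu}, no other strategy with $T$ triplets, balanced or not, recovers a larger rank.

The exceptional values play no role if the triplets are drawn independently.

\begin{corollary}[Independent triplets]\label{cor:bin}
Fix $I\ge2$ and keep each triplet independently with probability $p$, where $D=p\binom{M-1}2$ satisfies \eqref{eq:range}.
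Then \eqref{eq:exact} holds w.h.p.
\end{corollary}

\section{Structure of the Jacobian kernel}\label{sec:jac}

Let $K$ be a linear space of tangent vectors, and let $K_x\subseteq\RR^{R\times q}$ be its projection on the component $\dot\bA_x$.

\begin{definition}
A variable $x$ is \emph{frozen} for $K$ if $K_x=0$.
A pair is \emph{closed} for $K$ if $dg=0$ on $K$ for all monomials $g$ on this pair.
For any triplet $\tau$, we denote by $\rk_K(\tau)$ the rank on $K$ of the $b$ forms $dg$ given by its monomials of degree two or three.
\end{definition}

For a set $S$ of variables, called \emph{pinned}, let $K(\cT,S)$ be the space of flexes with $\dot\lbd=0$ and $\dot\bA_x=0$ for all $x\in S$.
Adding $\tau$ to $\cT$ lowers the dimension of $K=K(\cT,S)$ by $\rk_K(\tau)$.
Pinning $x$ lowers it by $\dim K_x$.

\subsection{Closed pairs and frozen variables}
The first lemma turns many closed pairs into many frozen variables.
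The random ordering in its proof is due to Vill\'anyi \cite{vill}, and is also used in \cite{pp}.

\begin{lemma}\label{lem:closed}
Let $K$ be a space of flexes of $\cT$.
Let $C$ be a graph of pairs closed for $K$, with minimum degree at least $d\ge R(R+1)$.
Assume that every set of at least $d/2$ variables contains $R^2+R$ disjoint triplets of $\cT$.
Then $\dot\lbd=0$ on $K$, and at least $d/2$ vertices of $C$ are frozen.
\end{lemma}
\begin{proof}
Fix $i\le q$ and write $\by$ for the $i$-th column of $\bA_y$.
For a flex in $K$, the vectors $\bv_y=\lbd*\dot\by+\frac12\dot\lbd*\by$ solve
\begin{equation}\label{eq:gram}
\langle\bv_y,\bz\rangle+\langle\by,\bv_z\rangle=0\qquad\text{for all edges }\{y,z\}\text{ of }C .
\end{equation}
Order the vertices of $C$, and let $e_x$ count the neighbors of $x$ that precede it.
Add the vertices in this order, and let $r_x$ be the increase in the rank of \eqref{eq:gram} caused by $x$.
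By genericity, $r_x$ does not depend on $i$, and $r_x\ge\min\{R,e_x\}$.
The mean of the $r_x$ is at most $R$, which is the number of unknowns per vertex.

In a random order, $e_x$ is uniform on $\{0,\dots,\deg_Cx\}$.
If $e_x\ge d/2$ always implied $r_x>R$, we would get
\[
\EE r_x\ge R+\frac12-\frac{R(R+1)}{2(d+1)}>R
\]
for every $x$, which is impossible.
So, for some order, some $x$ has $r_x=R$ and a set $B$ of at least $d/2$ earlier neighbors.

The solution spaces before and after adding $x$ have the same dimension, and $\bv_x$ is determined by the earlier vectors.
Thus every earlier solution extends to $x$.
It follows that $\langle\bx,\sum_{B}\mu_y\bv_y\rangle=0$ whenever $\sum_B\mu_y\by=0$.
The earlier solutions and the relations $\mu$ have bases over the field generated by the earlier columns, and $\bx$ is generic over this field.
Hence $\sum_B\mu_y\bv_y=0$, so $\bv_y$ is a linear function of $\by$ on $B$.
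For each flex in $K$, there is therefore a matrix $\bG$ with $\dot\by=\bG\by$ for all $y\in B$.

Each triplet $\{x,y,z\}\in\cT$ inside $B$ now imposes on $(\bG,\dot\lbd)$ the equations
\begin{align*}
\langle\dot\lbd,\bx*\by\rangle+\langle\lbd,\bG\bx*\by+\bx*\bG\by\rangle&=0,\\
\langle\dot\lbd,\bx*\by*\bz\rangle+\langle\lbd,\bG\bx*\by*\bz+\bx*\bG\by*\bz+\bx*\by*\bG\bz\rangle&=0 .
\end{align*}
Suppose that they hold identically in $\bx,\by,\bz$.
The choice $\bx=\mathbf e_s$, $\by=\bz=\mathbf e_r$ gives $G_{rs}=0$ for $r\ne s$.
The choice $\bx=\by=\bz=\mathbf e_r$ gives $\dot\lambda_r+2\lambda_rG_{rr}=\dot\lambda_r+3\lambda_rG_{rr}=0$.
Thus $(\bG,\dot\lbd)=0$.
A triplet disjoint from the previous ones is generic over the field generated by them and by $\lbd$.
It therefore lowers the dimension of the space of solutions $(\bG,\dot\lbd)$, unless this space is already zero.
After $R^2+R$ triplets, we get $\bG=0$ and $\dot\lbd=0$.
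As $B$ does not depend on $i$, it is frozen.
\end{proof}

\subsection{Partly redundant marginals}
Let $b_S(\tau)$ be the number of monomials of degree two or three carried by $\tau$ that involve a variable outside $S$.
The next lemma shows that any redundancy among them produces a closed pair, at the price of $b$ classes.
It is a stationarity argument in the manner of \cite[Lemma 3.2]{bc}.

\begin{lemma}\label{lem:stat}
Assume that every pair of $\tau$ which is closed for $K(\cT,S)$ at rank $R$ lies in $S$.
Then, at rank $R+b$, we have $\rk_{K(\cT,S)}(\tau)=b_S(\tau)$.
\end{lemma}
\begin{proof}
Let $\cP$ be spanned by the monomials on the subsets of $\tau$.
Let $\cP_0$ be spanned by those of degree at most one and those on subsets of $S$.
Its codimension is $b_S(\tau)\le b$.
Using the first $j$ classes, define $W_j=\{f\in\cP: df=0\text{ on }K(\cT,S)\}$.
Padding gives $W_R\supseteq\dots\supseteq W_{R+b}\supseteq\cP_0$.

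Suppose that $W_{R+b}\ne\cP_0$.
Then $W_j=W_{j+1}$ for some $j\ge R$.
The reduced echelon basis of $W_{j+1}$ is a symmetric rational function of the parameters of the $j+1$ classes.
It does not depend on the last class, so it depends on none.
Call this constant space $W$.

An invertible affine change of the indeterminates of one variable preserves the span of the monomials of $\cT$.
If it has rational coefficients, it sends generic parameters to generic parameters and flexes to flexes.
Hence it preserves $W$.
By scalings, $W$ is spanned by monomials.
By permutations and translations, if $W$ contains a monomial on $F$, then it contains all monomials on the subsets of $F$.
Since $W\ne\cP_0$, it contains all monomials on a pair not included in $S$.
As $W\subseteq W_R$, this pair is closed at rank $R$, a contradiction.
\end{proof}

\subsection{Comparing a triplet with a pinned variable}
The third lemma involves no loss of classes.
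For a space $K$ on which $\dot\lbd=0$, define
\[
\rho(K)=\binom M3^{-1}\sum_\tau\rk_K(\tau),\qquad
w(K)=\frac1M\sum_x\dim K_x,\qquad
\varepsilon(K)=w(K)-\EE\,w(K^{y,z}).
\]
Here $y,z$ are independent uniform variables, and $K^{y,z}$ is the subspace of $K$ that vanishes at both.
Thus $\rho$ is the mean effect of a triplet, $w$ is the mean effect of pinning a variable, and $\varepsilon$ measures the dependence between variables.

\begin{lemma}\label{lem:rho}
Let $R\to\infty$ with $R^2=o(M)$, and put $u=w(K)/(Rq)$. Then, uniformly in $K$,
\[
\rho(K)\ge bu+q^2u(1-u)-2b\,\varepsilon(K)-o(1).
\]
\end{lemma}
\begin{proof}
Let $(x,y,z)$ be a uniform ordered triplet.
The map $K\to K_x\oplus K_y\oplus K_z$ is onto, unless pinning $z$ shrinks $K_y$ or pinning $y,z$ shrinks $K_x$.
This has probability at most $2\varepsilon(K)+o(1)$.
Let $r_1$ be the rank on $K_x$ of the $qa$ forms that involve $x$.
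Let $r_2$ be the rank on $K_y\oplus K_z$ of the $q^2$ forms of the pair $\{y,z\}$.
The latter vanish on $K_x$, so $\rk_K(\{x,y,z\})\ge r_1+r_2$ when the map is onto.

\emph{Mean of $r_1$.}
Take $\lceil R/a\rceil$ random disjoint pairs avoiding $x$.
By Lemma~\ref{lem:mon}, the vectors of their nonconstant monomials span $\RR^R$.
By \eqref{eq:link}, the corresponding values of $r_1$ add up to at least $\dim K_x$.
Hence $\EE r_1\ge w(K)/\lceil R/a\rceil=qau-o(1)$.

\emph{Mean of $r_2$.}
Let $N_y$ be the span of the vectors $\bv\in\RR^q$ with $\dim(K_y\bv)\le q^2$, and let $n_y=\dim N_y$.
A basis of $\RR^q$ containing $n_y$ such vectors shows that $\dim K_y\le R(q-n_y)+q^3$.
Thus $\EE n_y\le q(1-u)+o(1)$.

Put $\Lbd=\operatorname{diag}(\lbd)$.
The entries of a basis of $\Lbd K_y$ generate a field $\mathbb F_y$ of transcendence degree at most $(Rq)^2$.
If $j$ of the matrices $\bA_z$ each have algebraically dependent entries over $\mathbb F_y$, then $jRq\le j(Rq-1)+(Rq)^2$, so $j=o(M)$.
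We may therefore assume that $\bA_z$ is generic over $\mathbb F_y$, and $\bA_y$ over $\mathbb F_z$.

Let $\Om\in\RR^{q\times q}$ give a combination of the $q^2$ forms that vanishes on $K_y\oplus K_z$.
For $\bB\in\RR^{R\times q}$, consider the map
\[
L(\bB):\RR^{q\times q}\to K_y^*,\qquad \Om'\mapsto\big(\dot\bA\mapsto\langle\Lbd\dot\bA\Om',\bB\rangle\big).
\]
It is linear in $\bB$, its rank is maximal at $\bB=\bA_z$, and $L(\bA_z)\Om=0$.
Then $L(\bB)\Om$ lies in the image of $L(\bA_z)$ for all $\bB$, since otherwise $L(\bA_z+s\bB)$ would have larger rank for small $s\neq0$.
(This step is classical for locally linearly dependent operators \cite{bs}.)
The bilinear form $(\dot\bA,\bB)\mapsto\langle\Lbd\dot\bA\Om,\bB\rangle$ thus has rank at most $q^2$, that is, $\dim(K_y\Om)\le q^2$.
So the columns of $\Om$ lie in $N_y$, and by symmetry its rows lie in $N_z$.
This gives $r_2\ge q^2-n_yn_z$ and $\EE r_2\ge q^2\big(1-(1-u)^2\big)-o(1)$.
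The claim follows because $qa+q^2=b$.
\end{proof}

\section{Recoverability of most factors}\label{sec:bulk}

Let $\tau_1,\tau_2,\dots$ be a uniformly random ordering of all triplets, and let $\cT_t=\{\tau_1,\dots,\tau_t\}$.
The parameter count allows rank $R$ from about $t=(R-1)qM/b$ onwards.
This section shows that very few further triplets are needed for most of the factors.

\begin{proposition}\label{prop:bulk}
Fix $\kappa>0$. Let $\ln M\le R=O(M^{1/4})$ and
\[
T\ge(R-1)qM/b+R^2(\ln M)^{3/2}.
\]
Then w.h.p.\ all flexes of $\cT_T$ at rank $R$ have $\dot\lbd=0$ and vanish on a common set of at least $(1-\kappa)M$ variables.
\end{proposition}

In the parameter count, pinning a variable is worth $\beta=Rq/b$ triplets.
We first pin $\kappa M$ variables, which creates a large surplus of equations.
We then release them one by one, each in exchange for slightly fewer than $\beta$ triplets, until the surplus is almost gone.
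The term $q^2u(1-u)$ of Lemma~\ref{lem:rho} is what makes this exchange possible.

\subsection{Constants and sparsity}
Define $\eta$ by $39\,e\,a\eta=e^{-12a}$, and put $\sigma=\eta/(16a)$ and $\gamma=\sigma/(16b^2)$.
We may assume that $\kappa\le\gamma/(100b)$ and that $M$ is large. Let
\begin{gather*}
\beta_1=\lceil(1-3\gamma)\beta\rceil,\qquad\beta_2=\lfloor(1-2\gamma)\beta\rfloor,\\
t_+=\lceil(R-1)qM/b\rceil,\qquad t_-=t_+-\beta_2\lceil\kappa M\rceil .
\end{gather*}
Note that $t_+\le\beta M\le RM$ and $t_-/M\to\infty$.

A triplet of a coupling is \emph{overlapping} if it shares a pair with another one.
We call a coupling \emph{$S$-sparse} if the following conditions hold. Both are inherited by subcouplings.
\begin{enumerate}
\item[(S1)] At most $240R^2$ triplets are overlapping.
\item[(S2)] For each nonempty set $U$ disjoint from $S$ with $|U|\le\eta M$, fewer than $R|U|/(3a)$ triplets contain a variable of $U$ and another variable of $U\cup S$.
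\end{enumerate}

\begin{lemma}\label{lem:sparse}
For $t\le RM$ and a fixed set $S$ with $|S|\le\eta M$, the coupling $\cT_t$ is $S$-sparse with probability $1-O(M^{-2})$.
\end{lemma}
\begin{proof}
See \ref{app}, which also recalls the tail bounds \eqref{eq:tail} used below.
\end{proof}

\subsection{Pinning a fraction of the variables}
The count of closed pairs in the next proof follows the closure method of \cite{lnpr,pp}.

\begin{lemma}\label{lem:core}
W.h.p.\ there is a set $Z$ of at least $(1-\kappa)M$ variables, depending only on $\cT_{t_-}$, with the following properties.
\begin{enumerate}
\item[(i)] If $|S|\ge\kappa M$, then $Z$ is frozen for $K(\cT_{t_-},S)$.
\item[(ii)] If at least half of all pairs are closed for a space $K$ of flexes of $\cT_{t_-}$, then $\dot\lbd=0$ on $K$ and $Z$ is frozen for $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
An event of probability $e^{-\Omega(t_-)}$ can be excluded for all $2^M$ sets of variables at once.
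Put $\theta=\gamma\kappa^2/14$.
W.h.p.\ every set of at least $\theta M/8$ variables contains a triplet of $\cT_{t_-}$.
Then every set of at least $\theta M/4$ variables contains $R^2+R$ disjoint ones, and Lemma~\ref{lem:closed} applies for all $d\ge\theta M/2$.

\emph{Step 1: one more variable is frozen.}
Fix $S$ with $|S|=sM$ and $\kappa\le s\le1-\kappa$.
At time $t$, count the pairs not included in $S$ that are closed for $K(\cT_t,S)$ at rank $R$.
This number is nondecreasing in $t$.
While it is below $\theta M^2$, the next triplet contains such a pair with probability at most $6\theta+o(1)$.
The mean of $b_S(\tau)$ is at least $b(1-s^2)$.
By Lemma~\ref{lem:stat}, the dimension of $K(\cT_t,S)$ at rank $R+b$ then drops by at least $b(1-s^2)-7b\theta$ in conditional expectation.
This dimension starts at no more than $(R+b)q(1-s)M$.

We have $bt_-=(1-(1-2\gamma)\kappa+o(1))RqM$ and $(1-(1-2\gamma)\kappa)(1+s)\ge1+\gamma\kappa$. Therefore
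\[
t_-\big(b(1-s^2)-7b\theta\big)-(R+b)q(1-s)M\ge\big(\tfrac12\gamma\kappa^2-o(1)\big)RqM .
\]
Each drop lies in $[0,b]$.
By Azuma's inequality, the count reaches $\theta M^2$ by time $t_-$, except with probability $e^{-\Omega(t_-)}$.
So w.h.p.\ it does so for all such $S$.

If some $x\notin S$ forms $R$ closed pairs with variables of $S$, then $x$ is frozen, as in Lemma~\ref{lem:mon}.
Otherwise, at least $\theta M^2/2$ closed pairs avoid $S$.
They contain a graph of minimum degree at least $\theta M/2$, and Lemma~\ref{lem:closed} applies.
In both cases, a variable outside $S$ is frozen for $K(\cT_{t_-},S)$.
Pinning it does not change this space, so we may iterate.
Thus, if $|S|\ge\kappa M$, fewer than $\kappa M$ variables are not frozen.

\emph{Step 2: definition of $Z$.}
Call $U$ a \emph{stopping set} if each $x\in U$ has fewer than $R$ link monomials that avoid $U$.
A union of stopping sets is a stopping set.
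By \eqref{eq:tail} and (S1), w.h.p.\ every $U$ with $\kappa M<|U|\le2\kappa M$ meets at least $2\beta|U|$ non-overlapping triplets in exactly one variable.
Each of them gives $a$ link monomials, and $2\beta a>R$.
So no stopping set has its size in this range.
Consequently, the union of all stopping sets of size at most $\kappa M$ has size at most $\kappa M$.
Let $Z$ be its complement.

By Lemma~\ref{lem:mon}, the variables that are not frozen for $K(\cT_{t_-},S)$ form a stopping set.
With Step~1, this gives (i).
In (ii), the closed pairs contain a graph of minimum degree at least $(M-1)/4$.
By Lemma~\ref{lem:closed}, $K\subseteq K(\cT_{t_-},S)$ for some $S$ with $|S|\ge\kappa M$, and (i) applies.
\end{proof}

\subsection{Effect of a small surplus of equations}
We call $(t,k)$ \emph{admissible} if
\[
t_-\le t\le t_+,\qquad R\ln M\le k\le2\kappa M,\qquad t_+-t\le(1-\gamma/3)\beta k .
\]
With $t$ triplets and $k$ pinned variables, there are then more equations than unknowns, though possibly only slightly more.
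This is enough to make a constant fraction of all triplets partly redundant.
The reason is that every relation between the equations involves many triplets.
The same idea is used for spread-out null vectors of random matrices \cite{rv}.

\begin{lemma}\label{lem:surplus}
If $(t,k)$ is admissible and $S$ is a fixed set of $k$ variables, then $\rho(K(\cT_t,S))\le b-\sigma$ with probability $1-O(M^{-2})$.
\end{lemma}
\begin{proof}
Consider the combinations $f$ of those monomials of $\cT_t$ that involve a variable outside $S$.
Call $f$ a \emph{relation} if $\partial f/\partial\xi_{x,i}$ vanishes at all $R$ classes, for all $x\notin S$ and all $i$.
This amounts to $Rq(M-k)$ linear conditions.

The expected number of triplets with at least two variables in $S$ is at most $3tk^2/M^2\le6\kappa\beta k$.
With probability $1-O(M^{-2})$, there are at most $18\kappa\beta k$ of them and $\cT_t$ is $S$-sparse.
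The space of relations then has dimension at least
\begin{equation}\label{eq:surplus}
q(M-k)+b\,(t-18\kappa\beta k-240R^2)-Rq(M-k)\ \ge\ \gamma Rk/4 .
\end{equation}

Let $f\ne0$ be a relation of an $S$-sparse coupling $\cT$, and let $U$ be the set of variables outside $S$ that occur in $f$.
For $x\in U$, some $\partial f/\partial\xi_{x,i}$ is nonzero, so it has more than $R$ monomials by Lemma~\ref{lem:mon}.
Hence at least $R/a$ triplets carry a monomial of $f$ of degree at least two that involves $x$.
Over all $x\in U$, this gives at least $R|U|/(3a)$ triplets, so $|U|>\eta M$ by (S2).
By (S1), at least $\eta RM/(4a)$ of these triplets are not overlapping.
For such a triplet $\tau$, the part of $f$ made of its $b$ monomials is nonzero, and its differential vanishes on $K(\cT\setminus\{\tau\},S)$.
So $\tau$ has rank less than $b$ on this space.

For $t'\le t$, let $E(t',j)$ be the event that $\cT_{t'}$ is $S$-sparse, has at least $jb$ independent relations, and satisfies $\rho(K(\cT_{t'},S))>b-\sigma$.
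For $j\ge1$, it implies $E(t'-1,j-1)$.
Let $E'$ be the event that $\tau_{t'}$ has rank less than $b$ on $K(\cT_{t'-1},S)$.
Given $\cT_{t'}$, the last triplet is uniform in it, so $E'$ has probability at least $\eta/(4a)$ given $E(t',j)$.
Under $E(t'-1,j-1)$, at most a fraction $\sigma$ of all triplets have rank less than $b$, so $E'$ has probability at most $2\sigma$. Thus
\[
\frac{\eta}{4a}\Pr E(t',j)\le2\sigma\Pr E(t'-1,j-1).
\]
By the choice of $\sigma$, we get $\Pr E(t,j)\le2^{-j}$.
We conclude with $j=\lceil2\log_2M\rceil$ and \eqref{eq:surplus}.
\end{proof}

\subsection{Exchanging pinned variables for triplets}
Take $Z$ from Lemma~\ref{lem:core}, and $Z=\emptyset$ if there is no such set.
Let $S_k$ consist of the first $k$ variables in an independent uniform ordering.
For $t\ge t_-$ and $K=K(\cT_t,S_k)$, define:
\begin{itemize}
\item $\Phi$, the dimension of the projection of $K$ on $(\dot\bA_x)_{x\in Z}$;
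\item $w^*$, which equals $w(K)$ if $\Phi>0$ and zero otherwise;
\item $\rho_Z$, the sum defining $\rho(K)$ restricted to the triplets inside $Z$.
\end{itemize}
Denote their expectations by $h(t,k)$, $\bar w(t,k)$ and $\bar\rho(t,k)$.
All these quantities are nonincreasing in $t$ and in $k$.

\begin{lemma}\label{lem:step}
If $(t,k+1)$ is admissible and $t-\beta_1\ge t_-$, then
\[
h(t,k)\le h(t-\beta_1,k+1)+O(R)\,\big(\bar w(t,k)-\bar w(t,k+3)\big)+O(R/M^2).
\]
\end{lemma}
\begin{proof}
Pinning $x$ lowers $\Phi$ by at most $\dim K_x$, and not at all if $\Phi=0$.
Adding a triplet $\tau\subseteq Z$ lowers $\Phi$ by $\rk_K(\tau)$, and the triplets already present have rank zero. Hence
\begin{equation}\label{eq:two}
\begin{aligned}
h(t,k)-h(t,k+1)&\le\bar w(t,k)/(1-2\kappa),\\
h(t-\beta_1,k+1)-h(t,k+1)&\ge\beta_1\bar\rho(t,k+1).
\end{aligned}
\end{equation}

Now let $K=K(\cT_t,S_{k+1})$, and suppose that $\Phi>0$, $\rho\le b-\sigma$ and $\varepsilon\le\kappa$.
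By Lemma~\ref{lem:core}(ii), fewer than half of the pairs are closed.
So $\rho\ge1/2$ and $\rho_Z\ge\rho-3b\kappa\ge1/3$.
Lemma~\ref{lem:rho} gives $bu+q^2u(1-u)\le\rho+3b\kappa$.
In particular $1-u\ge\sigma/(2b)=8b\gamma$, and then
\[
(1+8\gamma)\,bu\le\rho+3b\kappa\le(1+18b\kappa)\rho_Z .
\]
Since $w^*=\beta bu$ and $\kappa\le\gamma/(100b)$, this yields $w^*/(1-2\kappa)\le(1-3\gamma)\beta\rho_Z\le\beta_1\rho_Z$.

This inequality is trivial if $\Phi=0$.
In the remaining cases, we use $w^*\le Rq$.
The event $\rho>b-\sigma$ has probability $O(M^{-2})$ by Lemma~\ref{lem:surplus}.
The set obtained by adding two independent uniform variables to $S_{k+1}$ can be coupled so as to lie in $S_{k+3}$.
Therefore $\EE[\varepsilon\mathbf 1_{\Phi>0}]\le\bar w(t,k+1)-\bar w(t,k+3)$.
Markov's inequality for the event $\{\Phi>0,\ \varepsilon>\kappa\}$ now gives
\[
\frac{\bar w(t,k+1)}{1-2\kappa}\le\beta_1\bar\rho(t,k+1)+O(R)\big(\bar w(t,k+1)-\bar w(t,k+3)\big)+O(R/M^2).
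\]
Together with \eqref{eq:two}, this proves the lemma.
\end{proof}

The main error term becomes small after averaging over the number of pinned variables.
This is the pinning technique, used for sparse random matrices in \cite{rank}.

\begin{proof}[Proof of Proposition~\ref{prop:bulk}]
Put $H(k)=h(t_+-\beta_2k,k)$.
By Lemma~\ref{lem:core}(i), $H(\lceil\kappa M\rceil)=0$. We claim that
\begin{equation}\label{eq:half}
H(\lceil k/2\rceil)\le H(k)+O(R^2)\qquad\text{for }4R\ln M\le k\le\lceil\kappa M\rceil .
\end{equation}
Let $J=\lfloor\gamma\lfloor k/2\rfloor\rfloor$, $n=\lfloor k/2\rfloor+J$ and $t_i=t_+-\beta_2k+\beta_1i$.
For each $j\in\{0,\dots,J\}$, follow the path $(t_i,\,k+j-i)$ for $i=0,\dots,n$.
Since $(1+\gamma)\beta_1\le\beta_2$, we have $t_n\le t_+-\beta_2\lceil k/2\rceil$.
Also $k+j-n\le\lceil k/2\rceil$.
By monotonicity, $h$ is at most $H(k)$ at the start of the path, and at least $H(\lceil k/2\rceil)$ at its end.

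For $i\le n$, we have $k-i\ge k/4$ and $2k-3i\ge k/3$. Thus
\[
t_+-t_i\le\beta\big(k-i-\gamma(2k-3i)\big)\le(1-\gamma/3)\beta(k-i),
\]
and Lemma~\ref{lem:step} applies to every step.
Sum it over $i$ and average over $j$.
For fixed $i$, the differences of $\bar w$ telescope in $j$, with sum at most $3Rq$.
The total error is $O(nR^2/(J+1))+O(R/M)=O(R^2)$, which proves \eqref{eq:half}.

After $O(\ln M)$ halvings, we find $k<4R\ln M$ with $h(t_+,k)=O(R^2\ln M)$.
Let $\Psi_t$ be the dimension of the projection of the space of all flexes of $\cT_t$ on $(\dot\lbd,(\dot\bA_x)_{x\in Z})$, with $\Psi_t=0$ if $Z=\emptyset$.
Releasing $\lbd$ and the $k$ pinned variables adds at most $R+kRq$ dimensions.
Hence $\EE\Psi_{t_+}=O(R^2\ln M)$.

While $\Psi_t>0$, fewer than half of the pairs are closed, by Lemma~\ref{lem:core}(ii).
With probability at least $1/2-3\kappa\ge1/3$, the next triplet then lies in $Z$ and contains a pair that is not closed, so it lowers $\Psi_t$. Therefore
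\[
\Pr(\Psi_T>0)\le\frac{3\,\EE\Psi_{t_+}}{T-t_+}=O\big((\ln M)^{-1/2}\big).
\]
Since $|Z|\ge(1-\kappa)M$ w.h.p., the proof is complete.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Variables of low degree}
We return to the uniform coupling $\cT$ under \eqref{eq:range}.
It suffices to argue along subsequences on which $\ln M/D$ converges.
Write the limit as $\varphi(\alpha)$ with $\alpha\in[0,1]$, and put $\alpha'=\min\{\alpha,1/2\}$.
Fix $\zeta\in(0,1/6)$ with $\varphi(\alpha'+3\zeta)\ge0.9\,\varphi(\alpha')$, and then $\kappa>0$ with $3e\kappa/\zeta\le e^{-6/\zeta}$.
Call a variable \emph{low} if $d_x\le(\alpha'+3\zeta)D$.
Two variables are \emph{neighbors} if they share a triplet.

\begin{lemma}\label{lem:low}
The following statements hold w.h.p.
\begin{enumerate}
\item[(i)] $\delta\ge1$ and $\delta=(\alpha+o(1))D$.
\item[(ii)] No two low variables are neighbors or have a common neighbor.
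\item[(iii)] Each link becomes a matching after at most two edges are deleted, and the link of each low variable is a matching.
\item[(iv)] Each nonempty set $U$ with $|U|\le\kappa M$ has a variable that shares fewer than $\zeta D$ triplets with the rest of $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \ref{app}.
\end{proof}

\subsection{Recoverability and identifiability}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound was given in Section~\ref{sec:back}.
Note that $\nu=\alpha_IaD\ge4D/3$ and $\alpha_I<1/2$.
Proposition~\ref{prop:bulk} applies to $R=R_0$, because $(R_0-1)qM/b<T-(q/b)(D\ln M)^2$.
Assume its conclusion and that of Lemma~\ref{lem:low}, and put
\[
R_1=\min\{\Rdeg+1,R_0\}\le(\alpha'+o(1))aD .
\]
By padding, all flexes at rank $R_1$ have $\dot\lbd=0$, and at most $\kappa M$ variables are not frozen.

\emph{Recoverability.}
Let $U$ be the set of variables that are neither low nor frozen at rank $R_1$.
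If $U\ne\emptyset$, take $x\in U$ as in (iv).
By (ii), $x$ has at most one low neighbor.
By (iii), its link contains at least $(\alpha'+2\zeta)D-3$ disjoint pairs of frozen variables.
These give at least $R_1$ link monomials, so $x$ is frozen by Lemma~\ref{lem:mon}.
Thus $U=\emptyset$.

The neighbors of a low variable are therefore frozen at every rank up to $R_1$.
By (iii), a low variable has $1+ad_x\ge\Rdeg$ link monomials.
At rank $\min\{\Rdeg,R_0\}$, all variables are thus frozen, and Proposition~\ref{prop:jac} gives the lower bound.

\emph{Identifiability.}
Let $Y$ be the set of variables with fewer than $R_1$ link monomials.
They are low, so no two of them are neighbors.
By the above, all other variables are frozen at rank $R_1$.
Keep only the variables outside $Y$ and the monomials of $\cT$ that avoid $Y$.
Any flex of this smaller model at rank $R_1$ extends to a flex of $\cT$: for each $x\in Y$, the equations \eqref{eq:link} can be solved for $\dot\bA_x$, by Lemma~\ref{lem:mon}.
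So the smaller model has an injective Jacobian at rank $R_1$.

Let $X\subset\mathbb P^N$ be the complex variety parameterized by the remaining $N+1$ monomials.
It is irreducible and nondegenerate, of dimension $n=q(M-|Y|)$.
Its $R_1$-th secant variety has dimension $R_1(n+1)-1$, which is therefore at most $N$.
In an affine chart, $X$ is the graph of its monomials of degree two and three, so a tangent space determines their derivatives.
Each $x\notin Y$ has a neighbor $y\notin Y$, and $\partial(\xi_{x,i}\xi_{y,1})/\partial\xi_{y,1}=\xi_{x,i}$.
Hence the tangent space determines the point, and the Gauss map is nondegenerate.

By Theorem~\ref{thm:mm}, at rank $R_1-1=\min\{\Rdeg,R_0-1\}$, the moments generically determine $\lbd$ and the $\bA_x$ with $x\notin Y$, up to a permutation of the classes.
This holds among complex parameters, so it also holds among stochastic ones.
Finally, each $x\in Y$ has at least $\Rdeg\ge R_1-1$ link monomials $g$, whose vectors are now known.
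The moments $\bA_x^{\mathsf T}(\lbd*\mathbf g)$ then determine $\bA_x$.

If $T$ is not exceptional, then $R_0\ge\Robs$ by \eqref{eq:nu}, and \eqref{eq:exact} follows.
\end{proof}

\subsection{Threshold and independent triplets}\label{sec:cor}
\begin{proof}[Proof of Corollary~\ref{cor:thr}]
W.h.p.\ $P=3T-O(D^2)$ by (S1), so $\Robs\sim R_0\sim\alpha_IaD$.
By Lemma~\ref{lem:low}(i), $\Rdeg=(\alpha+o(1))aD$.
Since $\varphi$ is decreasing, we have $\alpha<\alpha_I$ in the first case and $\alpha>\alpha_I$ in the second.
Both claims now follow from Theorem~\ref{thm:main} and \eqref{eq:nu}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bin}]
Given its size $T$, the coupling is uniform.
The binomial variable $T$ is w.h.p.\ within $M/2$ of its mean, and takes each value with probability $O((DM)^{-1/2})$.
It is therefore exceptional with probability $O\big((D\ln M)^2/\sqrt{DM}\big)+o(1)=o(1)$.
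Theorem~\ref{thm:main} holds for every sequence of sizes in this window, hence uniformly over it.
\end{proof}

\section{Conclusion}

For a fixed alphabet and many variables, only two obstructions limit a sparse random coupling: the number of observations and the least observed variable.
We proved this from just above the connectivity threshold up to $O(M^{5/4})$ triplets.
The formula is exact for independent triplets and for all non-exceptional sizes $T$, and it is correct within one for the other sizes.
It places the disappearance of defective cases at $c_IM\ln M$ triplets, between about $3.3$ and $5.1$ times the number needed for validity.

Several cases remain open: the last unit of rank for exceptional $T$, identifiability at rank $\Rmax$ itself above the threshold, and denser couplings.
The estimates are also asymptotic, and give no guarantee for small sizes such as those of the experiments in \cite{part2}.

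\appendix
\section{Technical proofs}\label{app}

A binomial or hypergeometric variable $V$ with mean $\mu$ satisfies \cite[Theorems 2.1 and 2.10]{jlr}
\begin{equation}\label{eq:tail}
\Pr(V\ge v)\le(e\mu/v)^v\quad(v>0),\qquad
\Pr(V\le s\mu)\le e^{-\mu\varphi(s)}\quad(0\le s\le1).
\end{equation}
The number of triplets of $\cT_t$ in any fixed family is hypergeometric.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Given the past, a new triplet shares a pair with an earlier one with probability at most $3tM/(\binom M3-t)\le20R/M$.
By comparison with a binomial variable, this happens more than $60R^2$ times with probability at most $(e/3)^{60R^2}$.
Every other overlapping triplet is the first to contain one of the three pairs of such a triplet.
This gives (S1).

For a fixed $U$, the number of triplets in (S2) has mean at most $2\eta|U|M^2t/\binom M3\le13\eta R|U|$.
It reaches $R|U|/(3a)$ with probability at most $(39\,e\,a\eta)^{R|U|/(3a)}\le M^{-4|U|}$.
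A union bound over $U$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
(i) The lower bounds follow from \eqref{eq:tail} and a union bound.
The upper bound is trivial if $\alpha=1$.
Otherwise $D=O(\ln M)$. Take $s\in(\alpha,1)$ and $j=\lfloor sD\rfloor$.
Then
\[
\Pr(d_x=j)\sim e^{-D}D^j/j!=M^{-\varphi(s)/\varphi(\alpha)+o(1)},
\]
and $\Pr(d_x=d_y=j)\sim\Pr(d_x=j)^2$ for $x\ne y$.
The expected number of variables of degree $j$ tends to infinity, and Chebyshev's inequality shows that w.h.p.\ there is one.

(ii) We have $D\varphi(\alpha'+3\zeta)\ge(0.9-o(1))\ln M$.
The expected number of ways to join two given variables by one triplet, or by two intersecting triplets, is $O(D^2/M)$.
Condition on such a connection.
The number of other triplets containing either variable is hypergeometric with mean $(2-o(1))D$.
By \eqref{eq:tail}, both variables are low with probability at most $M^{-1.7}$.
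The total over all pairs is $O(MD^2M^{-1.7})=o(1)$.

(iii) W.h.p.\ all degrees are at most $5D$, by \eqref{eq:tail}.
Given $d_x\le5D$, the link of $x$ is a uniform graph with $d_x$ edges.
Expose these edges one by one.
The probability that $j$ of them meet an earlier edge is $O((D^2/M)^j)$.
For $j=3$, this is $o(1/M)$.
For $j=1$, it is $O(M^{-1/2})$, while the expected number of low variables is $O(M^{0.2})$.

(iv) The number of triplets with at least two variables in a fixed $U$ has mean at most $\kappa D|U|$.
It reaches $\zeta D|U|/3$ with probability at most $(3e\kappa/\zeta)^{\zeta D|U|/3}\le M^{-2|U|}$.
So w.h.p.\ it stays below this value for all $U$, and averaging over the variables of $U$ gives the claim.
\end{proof}

\end{document}
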